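# Comparison Principle and Well-Posedness for the Quantum Bellman and Isaacs Equations in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a comparison principle for semicontinuous viscosity solutions of the Bellman and Isaacs equations of quantum filtering on a separable Hilbert space. Controls range over compact sets, and there are finitely many homodyne, counting or unobserved channels. The Hamiltonian and the couplings may be unbounded and controlled, under relative compactness and growth conditions with respect to an energy observable. Solutions are then defined on finite-energy states and grow more slowly than the energy. For bounded couplings and control terms, with any self-adjoint free Hamiltonian, no energy is needed and comparison holds for bounded functions on all states. It follows that the value function is the unique viscosity solution, and that zero-sum quantum differential games have a value under Isaacs' condition.

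## I. Introduction

A continuously monitored quantum system can be steered using its measurement record. Quantum filtering turns that record into a conditional density operator, so optimal feedback becomes a stochastic control problem on the set of states.

In the classical theory, the Hamilton–Jacobi–Bellman (HJB) equation characterizes the value function only when it comes with a uniqueness theorem. Degenerate problems rarely have smooth solutions, and uniqueness is supplied by the comparison principle for viscosity solutions [8].

The quantum HJB equation was derived in [2], [3], and the verification theorems of [4], [5] assume a smooth solution. Kolokoltsov [6] solved finite-dimensional dynamic games by choosing detection schemes that make the equation nondegenerate. Chalal, Amini, Amini and Laurière [1] formulated dynamic programming in infinite dimension for a Hilbert–Schmidt coupling. They obtained the HJB equation formally, and left verification and viscosity theory open.

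We know of no uniqueness theorem on the density operators of an infinite-dimensional space. The closest results concern classical filters [9], [10], [12] and equations on Hilbert spaces [11]. They double the variables in a Hilbert norm adapted to the dynamics. Here the trace norm is not smooth, and the state space is not closed in the Hilbert–Schmidt norm. Moreover, the usual couplings, such as position or annihilation operators, are unbounded and may be controlled.

Our first objective is a comparison principle that allows such operators (Theorem 1). We double the variables with the *fidelity of unnormalized states driven by the same record*. Its monotonicity replaces all Lipschitz estimates on the dynamics. That monotonicity is known from filter stability [13]; what is new is a smooth finite-rank version of it that can be used in the maximum principle.

Several other ingredients are borrowed. The energy condition is of Chebotarev–Fagnola type [14], [15]. Its role in the test functions follows the radial terms of [11] and the containment functions of [16]. The use of couplings in comparison proofs is discussed in [17].

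In the second part we construct the solution and identify it with the value (Theorem 2). We then remove the energy for bounded couplings (Theorem 3). This settles the question of [1] for compact control sets and bounded continuous costs, without the Hilbert–Schmidt restriction. Finally, we obtain approximate Nash equilibria for $N$-body games with separated controls and public records and actions (Theorem 4).

*Organization.* Section II fixes notation, and Section III introduces the filter and the equations. Section IV proves comparison and Section V proves existence. Section VI treats bounded couplings, Section VII gives examples and $N$-body games, and Section VIII concludes.

## II. Notations

Let $\mathbb H$ be a separable Hilbert space with orthonormal basis $(e_i)$, and let $\Pi_n$ project onto the first $n$ vectors. If $\dim\mathbb H<\infty$, read $n=\dim\mathbb H$ wherever $n$ is large. The set of density operators $\mathcal S(\mathbb H)$ carries the trace norm $\|\cdot\|_1$. For $\sigma\ge0$,
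$$\|\sigma-\Pi_n\sigma\Pi_n\|_1\le 2\big(\operatorname{tr}\sigma\,\operatorname{tr}((1-\Pi_n)\sigma)\big)^{1/2}.\tag{1}$$

An *energy* is a diagonal operator $X\ge1$ with compact inverse. For a vector or a Hilbert–Schmidt operator $\psi$, we write $\|\psi\|$ for its Hilbert norm and $\|\psi\|_X=\|X^{1/2}\psi\|$. Operators act on Hilbert–Schmidt operators from the left, so estimates for vectors extend column by column. Put
$$\mathsf E(\sigma)=\|\sqrt\sigma\|_X^2,\qquad \mathcal S_R=\{\varrho\in\mathcal S(\mathbb H):\mathsf E(\varrho)\le R\},\qquad \mathcal S_X=\bigcup_R\mathcal S_R .$$
The function $\mathsf E=\operatorname{tr}(X\,\cdot)$ is lower semicontinuous, and $\mathcal S_R$ is compact by (1).

The homogeneous extension of a function $w$ of states is $\tilde w(\sigma)=\operatorname{tr}\sigma\cdot w(\sigma/\operatorname{tr}\sigma)$, with $\tilde w(0)=0$. It is Lipschitz exactly when $w$ is bounded and Lipschitz.

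A *test function* is a smooth function of $(t,\Pi_n\varrho\Pi_n)$ for some $n$.

Let $\Theta$ be a compact metric space of parameters. A function $w$ on $\Theta\times\mathcal S_X$ is *moderate* if it is continuous on each $\Theta\times\mathcal S_R$ and $|w|\le\eta\mathsf E+C_\eta$ for every $\eta>0$. We use the following fact repeatedly.

**(M)** For every $\eta>0$, a moderate function is within $\eta\mathsf E$ of a bounded smooth function of some $\Pi_n\varrho\Pi_n$ that is Lipschitz uniformly in the parameter.

To see this, truncate $w$ at $\pm C_\eta$, apply the Stone–Weierstrass theorem on $\Theta\times\mathcal S_R$ with $R\gg C_\eta/\eta$, and truncate the result smoothly.

The fidelity of two positive matrices is $\mathfrak F(y,y')=\|\sqrt y\sqrt{y'}\|_1$. It is smooth on pairs of positive definite matrices. Uhlmann's formula [18] and the Fuchs–van de Graaf inequality read
$$\mathfrak F(AA^\dagger,A'A'^\dagger)=\max_{O\text{ contraction}}\operatorname{Re}\langle A,A'O\rangle,\qquad \|y-y'\|_1^2\le(\operatorname{tr}y+\operatorname{tr}y')^2-4\mathfrak F(y,y')^2.\tag{2}$$

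## III. Quantum Filtering Formalism

### A. Filtering equation

The control $c=(a,b)$ belongs to a product $U=U_1\times U_2$ of compact metric spaces. The couplings $L_j^c$ are indexed by a finite set $I=I_h\sqcup I_c\sqcup I_u$ of homodyne, counting and unobserved channels. An inefficient detector is described by one observed and one unobserved channel.

The Hamiltonian is $H_{\rm d}+\widehat H^c$. Here $H_{\rm d}$ is any real diagonal operator, and $\widehat H^c$ is a symmetric form on $\operatorname{Dom}X^{1/2}$. In the sense of forms, set
$$G_0^c=-\mathrm i\widehat H^c-\tfrac12\sum_jL_j^{c\dagger}L_j^c,\qquad G^c=-\mathrm iH_{\rm d}+G_0^c .$$
We make two assumptions.

**(A1)** The operators $X^{-1/2}\widehat H^cX^{-1/2}$ and $L_j^cX^{-1/2}$ are compact and norm continuous in $c$.

**(A2)** There is $k\ge0$ such that, for all $c$ and all finite linear combinations $\psi$ of the $e_i$,
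$$2\operatorname{Re}\langle X\psi,G^c\psi\rangle+\sum_j\|L_j^c\psi\|_X^2\le k\|\psi\|_X^2 .$$

We often omit $c$. Define the truncation defect
$$\mathfrak d_n(\psi,\psi')=\langle\Pi_nG\psi,\psi'\rangle+\langle\psi,\Pi_nG\psi'\rangle+\sum_j\langle\Pi_nL_j\psi,L_j\psi'\rangle .$$

**Lemma 1.** Under (A1), the following hold uniformly in $c$.

1. For all $n$ and $\eta>0$, $\ \sum_j\|L_j\psi\|^2+\|\Pi_nG\psi\|^2\le\eta\|\psi\|_X^2+C_{n,\eta}\|\psi\|^2$.
2. $|\mathfrak d_n(\psi,\psi')|\le d_n\|\psi\|_X\|\psi'\|_X$, with $d_n\to0$.
3. $L_j^c\sqrt\varrho$ and $\Pi_nG^c\sqrt\varrho$ are continuous on $U\times\mathcal S_R$ in the Hilbert–Schmidt norm.

*Proof.* If $K$ ranges over a compact set of compact operators, then $K(1-\Pi_m)$ and $(1-\Pi_m)K$ tend to zero uniformly. Splitting $\psi=\Pi_m\psi+(1-\Pi_m)\psi$ gives 1.

The operator $H_{\rm d}$ cancels in $\mathfrak d_n$. The remaining expression vanishes when $\Pi_n$ is replaced by $1$, which gives 2.

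Statement 3 follows from 1 and the inequality $\|\sqrt\varrho-\sqrt{\varrho'}\|^2\le\|\varrho-\varrho'\|_1$. ∎

Write
$$\mathcal L\varrho=G\varrho+\varrho G^\dagger+\sum_jL_j\varrho L_j^\dagger,\qquad \mathcal R_j\varrho=L_j\varrho+\varrho L_j^\dagger-\operatorname{tr}(L_j\varrho+\varrho L_j^\dagger)\varrho .$$
Let $\lambda_j=\operatorname{tr}(L_j\varrho L_j^\dagger)$ and $\varrho_j^+=L_j\varrho L_j^\dagger/\lambda_j$. The generator of Belavkin's filter acts on a test function by
$$\mathsf D^cf=\langle\mathcal L\varrho,\nabla f\rangle+\tfrac12\sum_{I_h}\nabla^2f[\mathcal R_j\varrho,\mathcal R_j\varrho]+\sum_{I_c}\lambda_j\big(f(\varrho_j^+)-f(\varrho)-\langle\varrho_j^+-\varrho,\nabla f\rangle\big),$$
where terms with $\lambda_j=0$ are zero.

We also need the homogeneous form of this operator. For fixed $n$, put
$$\mathcal T\sigma=(\Pi_n\sigma\Pi_n,\operatorname{tr}\sigma)=:(x,m).$$
The image $\mathcal K$ of the positive operators under $\mathcal T$ is a closed finite-dimensional cone, and each of its points has a preimage of finite energy. Set
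$$\xi_j=\mathcal T(L_j\sigma+\sigma L_j^\dagger),\qquad\zeta_j=\mathcal T(L_j\sigma L_j^\dagger),\qquad\beta=(\Pi_n(\mathcal L\sigma)\Pi_n,0)-\sum_{I_c}\zeta_j .$$
Differentiating $\tilde f(x,m)=mf(x/m)$ gives
$$\widetilde{\mathsf D^cf}(\sigma)=D\tilde f\cdot\beta+\tfrac12\sum_{I_h}D^2\tilde f[\xi_j,\xi_j]+\sum_{I_c}\tilde f(\zeta_j).\tag{3}$$
By Lemma 1, $\mathsf D^cf$ is moderate with parameters $(t,c)$.

We construct the filter under the reference probability, whose expectation is $\mathbb E$. On the canonical space, let $Y^j$ ($j\in I_h\cup I_u$) be Wiener processes and $N^j$ ($j\in I_c$) unit Poisson processes, all independent. A *control* is a $U$-valued process that is predictable for the filtration of the observed channels. Consider
$$\mathrm d\psi=\big(G^{c_t}+\tfrac12|I_c|\big)\psi\,\mathrm dt+\sum_{I_h\cup I_u}L_j^{c_t}\psi\,\mathrm dY^j+\sum_{I_c}(L_j^{c_t}-1)\psi_{t-}\,\mathrm dN^j,\qquad\psi_0=\sqrt\varrho,\tag{4}$$
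understood after multiplication by each $\Pi_n$.

Let $\sigma_t$ be the average of $\psi_t\psi_t^\dagger$ over the unobserved noises. As usual, $\operatorname{tr}\sigma_t$ is the likelihood of the record and $\sigma_t/\operatorname{tr}\sigma_t$ is the conditional state. The next lemma follows the standard Galerkin construction; compare [15], [7].

**Lemma 2.** Assume (A1)–(A2) and let $\varrho\in\mathcal S_X$. For every control, (4) has a unique solution with $\mathbb E\int_0^T\|\psi_t\|_X^2\mathrm dt<\infty$. Moreover:

1. $\operatorname{tr}\sigma_t$ is a martingale, and $\mathbb E\,\mathsf E(\sigma_t)\le e^{kt}\mathsf E(\varrho)$.
2. For two initial data and the same control, $\mathbb E\|\sigma_t-\sigma_t'\|_1\le\|\sigma_0-\sigma'_0\|_1$.
3. $\mathbb E\|\sigma_t-\varrho\|_1\to0$ as $t\to0$, uniformly over controls and over $\varrho\in\mathcal S_R$.
4. For time-independent test functions, $\mathbb E\tilde f(\sigma_t)=f(\varrho)+\mathbb E\int_0^t\widetilde{\mathsf D^{c_s}f}(\sigma_s)\,\mathrm ds$.

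*Proof.* Replace $G,L_j,\psi_0$ by $\Pi_nG,\Pi_nL_j,\Pi_n\psi_0$. By Itô's formula and (A2), the truncated solutions satisfy $\mathbb E\|\psi^n_t\|_X^2\le e^{kt}\mathsf E(\varrho)$. By linearity, a weak limit solves (4) and obeys the same bound.

For any solution, the drift of $\|\Pi_n\psi\|^2$ is $\mathfrak d_n(\psi,\psi)$, which tends to zero in $L^1$. Hence $\|\psi_t\|^2$ is a martingale. This gives 1 and, applied to a difference, uniqueness.

The map $\psi_0\mapsto\psi_t$ is therefore an $L^2$ isometry. So $\sigma_0\mapsto\sigma_t$ extends to a positive linear map on the trace class that preserves the mean trace. This gives 2.

For 3, note that
$$\mathbb E\|\psi_t-\psi_0\|^2=2\operatorname{Re}\langle\psi_0,\psi_0-\mathbb E\psi_t\rangle\le4\|(1-\Pi_n)\psi_0\|+C_nt\sqrt R .$$

For 4, Itô's formula and averaging show that each finite block of $\sigma$ satisfies the corresponding block of
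$$\mathrm d\sigma=\mathcal L\sigma\,\mathrm dt+\sum_{I_h}(L_j\sigma+\sigma L_j^\dagger)\mathrm dY^j+\sum_{I_c}(L_j\sigma L_j^\dagger-\sigma)(\mathrm dN^j-\mathrm dt).$$
Apply Itô's formula to $\tilde f(\Pi_n\sigma\Pi_n,\operatorname{tr}(\Pi_p\sigma)+1/p)$ with $p\ge n$. The gradient of $\tilde f$ is bounded and its Hessian is $O(1/m)$. By Cauchy–Schwarz, the drift is at most $C(1+\mathsf E(\sigma))$ in modulus, uniformly in $p$. The stochastic integrals are martingales because $\mathbb E\sup_t\|\Pi_p\psi_t\|^2$ and $\mathbb E\int\|L_j\psi\|^2\mathrm dt$ are finite. Let $p\to\infty$ and use (3). ∎

### B. Optimal control

Let the running cost $\mathrm C(t,\varrho,c)$ and the terminal cost $\mathrm F(\varrho)$ be moderate. For the filter started from $\varrho$ at time $t$, the expected physical cost is
$$\mathcal J(t,\varrho,c)=\mathbb E\Big[\int_t^T\tilde{\mathrm C}(s,\sigma_s,c_s)\,\mathrm ds+\tilde{\mathrm F}(\sigma_T)\Big].$$
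Player 1 chooses $a$ to minimize it, and player 2 chooses $b$ to maximize it. Optimal control is the case where $U_2$ is a point.

*Bellman and Isaacs equations.* Put
$$\mathcal H^+[f]=\min_a\max_b(\mathsf D^cf+\mathrm C),\qquad\mathcal H^-[f]=\max_b\min_a(\mathsf D^cf+\mathrm C).$$
For either choice of $\mathcal H$ we study
$$\partial_t\mathsf V+\mathcal H[\mathsf V]=0 .\tag{5}$$

**Definition 1.** A function $u:[0,T]\times\mathcal S_X\to\mathbb R$ is a *viscosity subsolution* of (5) if:

- it is upper semicontinuous on each $[0,T]\times\mathcal S_R$, and $u\le\eta\mathsf E+C_\eta$ for all $\eta>0$;
- for every test function $f$ and every $\delta>0$, we have $\partial_tf+\mathcal H[f]\ge0$ at each global maximizer of $u-f-\delta e^{-kt}\mathsf E$ with $t<T$.

A *supersolution* $v$ is defined symmetrically, with minimizers of $v-f+\delta e^{-kt}\mathsf E$. A *solution* is both.

The energy term does not appear in the inequality because (A2) gives it a favourable sign.

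**Lemma 3.** In Definition 1 it suffices to check the inequality at one maximizer, and only when all maximizers have $t<T$.

*Proof.* Let $(t_0,\varrho_0)$ be any maximizer with $t_0<T$, and set
$$q_n=|t-t_0|^2+\|\Pi_n(\varrho-\varrho_0)\Pi_n\|^2.\tag{6}$$
For $\eta_n>0$, the maximizers for $f+\eta_nq_n$ are the maximizers for $f$ at which $q_n=0$. They lie in a fixed $\mathcal S_R$ and converge to $(t_0,\varrho_0)$ by (1). Choose $\eta_n$ so that $\eta_n\mathsf D^cq_n\to0$ uniformly on $U\times\mathcal S_R$, and pass to the limit. ∎

## IV. Comparison Principle

Fix $n$ and $\kappa\in(0,1]$. For $z=(x,m)$ and $z'=(x',m')$ in $\mathcal K$, define
$$\mathfrak F_\kappa(x,x')=\mathfrak F\big(x+\tfrac\kappa n(\operatorname{tr}x)\Pi_n,\ x'+\tfrac\kappa n(\operatorname{tr}x')\Pi_n\big),$$
$$\Psi(z,z')=(1+\kappa)(m+m')-2\mathfrak F_\kappa(x,x').$$
The function $\Psi$ is continuous and jointly homogeneous of degree one. It is smooth near every point with $x,x'\ne0$.

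For two filters driven by the same record and control, the analogue of (3) is
$$\mathcal A^c\Psi=D\Psi\cdot(\beta,\beta')+\tfrac12\sum_{I_h}D^2\Psi[(\xi_j,\xi_j'),(\xi_j,\xi_j')]+\sum_{I_c}\Psi(\zeta_j,\zeta'_j).$$
Note that $\mathcal A^cm=\mathcal A^cm'=0$.

**Lemma 4.** Assume (A1). Let $\sigma,\sigma'\ge0$ have finite energy, and let $z=\mathcal T\sigma$, $z'=\mathcal T\sigma'$.

1. $\Psi\ge0$ and $\Psi(z,z)\le4(m-\operatorname{tr}x)$.
2. If $m+m'=1$, then $m-\operatorname{tr}x$ and $m'-\operatorname{tr}x'$ are at most $\Psi$, and $\|\sigma-\sigma'\|_1\le8\sqrt\Psi$.
3. If $x,x'\neq0$, then for all $c$,
$$\mathcal A^c\Psi\le(d_n+C_n\sqrt\kappa)\big(\mathsf E(\sigma)+\mathsf E(\sigma')\big).\tag{7}$$

*Proof.* Let $y,y'$ be the two arguments of $\mathfrak F$. Then
$$\Psi=(1+\kappa)(m-\operatorname{tr}x+m'-\operatorname{tr}x')+\big(\operatorname{tr}y+\operatorname{tr}y'-2\mathfrak F(y,y')\big),$$
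and both terms are nonnegative. This gives 1 and the first part of 2. By (2), $\|x-x'\|_1\le2\|y-y'\|_1\le4\sqrt\Psi$. Together with (1), this proves 2.

We turn to 3. For $r:\mathbb H\to\Pi_n\mathbb H$, form the row operator
$$\Lambda r=\big(r,\ (\sqrt{\kappa/n}\,e_ie_{i'}^\dagger r)_{i,i'\le n}\big).$$
It satisfies $(\Lambda r)(\Lambda r)^\dagger=rr^\dagger+\frac\kappa n\operatorname{tr}(rr^\dagger)\Pi_n$.

Put $\psi=\sqrt\sigma$, $r=\Pi_n\psi$, $g=\Pi_nG\psi$ and $l_j=\Pi_nL_j\psi$, and likewise with primes. By (2), there is a contraction $O$ such that the real bilinear form $\mathfrak b(p,p')=\operatorname{Re}\langle\Lambda p,(\Lambda p')O\rangle$ satisfies
$$\mathfrak b(r,r')=\mathfrak F_\kappa(x,x').$$
Using a block-diagonal contraction in (2), we get for all finite families
$$\mathfrak F_\kappa\Big(\sum_ip_ip_i^\dagger,\sum_ip_i'p_i'^\dagger\Big)\ge\sum_i\mathfrak b(p_i,p_i').\tag{8}$$
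Let $O_0$ be the corner block of $O$. The remaining components of $\Lambda p$ have total norm $\sqrt\kappa\|p\|$, so
$$|\mathfrak b(p,p')-\operatorname{Re}\langle p,p'O_0\rangle|\le3\sqrt\kappa\,\|p\|\|p'\|.\tag{9}$$

For $h>0$ and signs $s\in\{\pm1\}^{I_h}$, set
$$r_s=r+hg+\sqrt h\sum_{I_h}s_jl_j,\qquad x_s=r_sr_s^\dagger+h\sum_{I_u}l_jl_j^\dagger,$$
and likewise with primes, using the same signs. By (8),
$$\mathfrak F_\kappa(x_s,x_s')+h\sum_{I_c}\mathfrak F_\kappa(l_jl_j^\dagger,l_j'l_j'^\dagger)\ \ge\ \mathfrak b(r_s,r_s')+h\sum_{I_u\cup I_c}\mathfrak b(l_j,l_j').$$
Average over $s$. By Taylor's formula, the left side becomes $\mathfrak F_\kappa(x,x')+h\mathcal A^c\mathfrak F_\kappa+o(h)$. The two sides agree at $h=0$, so
$$\mathcal A^c\mathfrak F_\kappa\ge\mathfrak b(g,r')+\mathfrak b(r,g')+\sum_{j\in I}\mathfrak b(l_j,l_j').$$
By (9), the right side is at least
$$\operatorname{Re}\mathfrak d_n(\psi,\psi'O_0)-C_n\sqrt\kappa\,\|\psi\|_X\|\psi'\|_X.$$
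Since $\|\psi'O_0\|_X\le\|\psi'\|_X$ and $\mathcal A^c\Psi=-2\mathcal A^c\mathfrak F_\kappa$, Lemma 1 gives (7). ∎

We next reduce a subsolution $u$ to finite dimension. Put $u_\delta=u-\delta e^{-kt}\mathsf E$ and
$$\hat u(t,z)=\max\{\tilde u_\delta(t,\sigma):\sigma\ge0,\ \mathsf E(\sigma)<\infty,\ \mathcal T\sigma=z\}.$$
The superlevel sets of $u_\delta$ are compact. Hence the maximum is attained, and $\hat u$ is upper semicontinuous on $[0,T]\times\mathcal K$ and homogeneous in $z$.

Jets and their closures are those of [8], taken relative to $[0,T]\times\mathcal K$. We write $\operatorname{opt}_c$ for the min–max or max–min that defines $\mathcal H$.

**Lemma 5.** Let $\Phi\ge\hat u$ be continuous and homogeneous in $z$. Take an element of the closed second-order superjet of $\hat u$ at $(t,z)$, with $t<T$ and $z\ne0$. Let $(q,p)$ be its first-order part and $P$ its $zz$ block. Then some $\sigma$ attaining $\hat u(t,z)$ satisfies
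$$q+\operatorname{opt}_c\Big\{p\cdot\beta+\tfrac12\sum_{I_h}P[\xi_j,\xi_j]+\sum_{I_c}\Phi(t,\zeta_j)+\tilde{\mathrm C}(t,\sigma,c)\Big\}\ge0.\tag{10}$$

*Proof.* First take an element of the superjet itself. Let $\varphi$ be its quadratic polynomial plus $2\eta|\cdot-(t,z)|^2$. Near $(t,z)$ we have $\varphi\ge\hat u+\eta|\cdot-(t,z)|^2$.

By the homogeneity of $\hat u$, the function $\lambda\mapsto\varphi(t,\lambda z)/\lambda$ has a nondegenerate minimum at $1$. The implicit function theorem shows that
$$\varphi_1(t',z')=\min_{\lambda\text{ near }1}\varphi(t',\lambda z')/\lambda$$
is smooth and homogeneous near $(t,z)$. It satisfies $\hat u\le\varphi_1\le\varphi$, with equality at $(t,z)$. The second inequality holds on a full neighbourhood in the ambient space. So $\varphi_1$ has first derivatives $(q,p)$ at $(t,z)$, and its $zz$ Hessian there is at most $P+4\eta$.

Extend $\varphi_1$ along rays and work on the compact slice $m=1$. Choose a smooth $\Phi_1$ with $\Phi\le\Phi_1\le\Phi+\eta$. Choose a cutoff $\chi$ equal to $1$ near $(t,z/m)$ and supported where $\hat u\le\varphi_1\le\Phi+\eta$. The test function
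$$f=\chi\varphi_1+(1-\chi)\Phi_1$$
satisfies $\hat u\le f\le\Phi+\eta$, and it equals $\hat u$ at $(t,z/m)$.

If $\sigma$ attains $\hat u(t,z)$, then $(t,\sigma/m)$ is a global maximizer of $u_\delta-f$. Definition 1 and (3) give (10) as $\eta\to0$.

For the closed jet, take an approximating sequence $(t_i,z_i)$ with $\hat u(t_i,z_i)\to\hat u(t,z)$. The corresponding $\sigma_i$ have bounded energy. A limit point attains $\hat u(t,z)$, and (10) passes to the limit by Lemma 1. ∎

**Theorem 1 (Comparison).** Assume (A1)–(A2), and let $\mathrm C$ be moderate. Let $u$ be a subsolution and $v$ a supersolution of (5), with $u(T,\cdot)\le v(T,\cdot)$. Then $u\le v$ on $[0,T]\times\mathcal S_X$.

*Proof.* Put $v_\delta=v+\delta e^{-kt}\mathsf E$, and define $\hat v$ as we did $\hat u$, with a minimum. Lemma 5 has a symmetric version for $\hat v$. If the conclusion fails, there are $\delta,\theta,\mu_0>0$ and $(t_0,\varrho_0)$ with
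$$(u_\delta-v_\delta)(t_0,\varrho_0)-\theta(T-t_0)=4\mu_0 .$$

*Step 1: doubling.* For $\varepsilon>0$, let $\mu$ be the maximum of
$$\hat u(t,z)-\hat v(s,z')-\frac{\Psi(z,z')+(t-s)^2}\varepsilon-\theta(T-t)m$$
over $t,s\in[0,T]$ and $z,z'\in\mathcal K$ with $m+m'=1$. Testing at $t=s=t_0$ and $z=z'=\mathcal T\varrho_0/2$, Lemma 4 gives $\mu\ge\mu_0$ for all $n\ge n(\varepsilon)$ and all $\kappa$. We consider only such $n$.

Fix a maximizer, and let $\sigma,\sigma'$ be any operators attaining $\hat u(t,z)$ and $\hat v(s,z')$. The growth conditions give $u_\delta,-v_\delta\le C-\frac12\delta e^{-kT}\mathsf E$. With Lemma 4, it follows that
$$\mathsf E(\sigma)+\mathsf E(\sigma')\le R,\qquad\Psi+(t-s)^2\le C\varepsilon,\qquad\|\sigma-\sigma'\|_1\le C\sqrt\varepsilon,\tag{11}$$
where $R$ and $C$ do not depend on $\varepsilon,n,\kappa$.

For small $\varepsilon$ we thus have $m\ge1/3$ and $x,x'\ne0$. We also have $t,s<T$. Otherwise compactness and semicontinuity along a sequence $\varepsilon\to0$ would give $\bar\sigma$ with $(\tilde u_\delta-\tilde v_\delta)(T,\bar\sigma)\ge\mu_0$, contrary to the terminal inequality.

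*Step 2: the maximum principle.* Set
$$\varphi=\frac\Psi\varepsilon+(m+m')\Big(\frac{(t-s)^2}\varepsilon+\mu\Big)+\theta(T-t)m .$$
By homogeneity, $\hat u-\hat v\le\varphi$ on all of $([0,T]\times\mathcal K)^2$, with equality at our maximizer.

Fix $\eta>0$. Approximate $\hat u$ from above and $\hat v$ from below by monotone sequences of continuous functions on the slice $m=1$. Dini's argument on the compact set $\{m+m'=1\}$ gives continuous homogeneous functions $\Phi\ge\hat u$ and $\Phi'\le\hat v$ such that, everywhere,
$$\Phi-\Phi'\le\varphi+\eta(m+m').\tag{12}$$

We now use the theorem of sums [8, Theorem 3.2]. It applies at a local maximum of $\hat u-\hat v-\varphi$ on a product of locally compact subsets of Euclidean spaces, when $\hat u$ and $-\hat v$ are upper semicontinuous and $\varphi$ is $C^2$ nearby. It yields $(D_{(t,z)}\varphi,Q)$ in the closed superjet of $\hat u$ and $(-D_{(s,z')}\varphi,Q')$ in the closed subjet of $\hat v$, with
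$$\begin{pmatrix}Q&0\\0&-Q'\end{pmatrix}\le D^2\varphi+\eta(D^2\varphi)^2.\tag{13}$$

*Step 3: conclusion.* Apply Lemma 5 to both jets and subtract. The difference of the two $\operatorname{opt}_c$ is at most the maximum over $c$ of the difference. Use (13) on the vectors $(0,\xi_j,0,\xi'_j)$ and (12) at $(t,\zeta_j,s,\zeta_j')$. Since $\partial_t\varphi+\partial_s\varphi=-\theta m$ and $\mathcal A^c$ annihilates $m$ and $m'$, we obtain
$$\theta m\le\max_c\Big\{\frac{\mathcal A^c\Psi}\varepsilon+\tilde{\mathrm C}(t,\sigma,c)-\tilde{\mathrm C}(s,\sigma',c)\Big\}+O(\eta).$$
The operators $\sigma,\sigma'$ may depend on $\eta$, but they obey (11). So the constant in $O(\eta)$ does not depend on $\eta$.

By (7), (11) and the uniform continuity of $\mathrm C$ on energy sublevels,
$$\frac\theta3\le\frac{R\,(d_n+C_n\sqrt\kappa)}\varepsilon+\omega(\varepsilon),$$
where $\omega(\varepsilon)\to0$ and $\omega$ does not depend on $n$ or $\kappa$. Letting $\kappa\to0$, then $n\to\infty$, then $\varepsilon\to0$ gives a contradiction. ∎

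## V. The Value Function

A *sampled feedback* on a partition $0=t_0<\dots<t_M=T$ applies on each $(t_i,t_{i+1}]$ a constant action, which is a Borel function of the conditional state at $t_i$. Against any control of the opponent, it determines the dynamics step by step.

**Theorem 2.** Assume (A1)–(A2), and let $\mathrm C$ and $\mathrm F$ be moderate.

1. Equation (5) with $\mathcal H^\pm$ has exactly one viscosity solution $\mathsf V^\pm$ with terminal value $\mathrm F$. This solution is moderate.
2. Let $\varepsilon>0$. On every sufficiently fine partition, player 1 has a sampled feedback that guarantees $\mathcal J\le\mathsf V^++\varepsilon\mathsf E$, from every partition time and every state in $\mathcal S_X$, against all controls of player 2. Likewise, player 2 can guarantee $\mathcal J\ge\mathsf V^--\varepsilon\mathsf E$.
3. Under Isaacs' condition $\mathcal H^+=\mathcal H^-$, both players can guarantee $\mathsf V=\mathsf V^+=\mathsf V^-$ up to any error, so the game has value $\mathsf V$. If $U_2$ is a point, then $\mathsf V(t,\varrho)=\inf_c\mathcal J(t,\varrho,c)$.

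*Proof.* We use the time discretization of [19] and the convergence argument of [20]. We treat $\mathcal H^+$, the other case being symmetric.

Let $\mathcal C$ be the Banach space of moderate functions on $\mathcal S_X$, with norm $\|w\|_*=\sup|w|/\mathsf E$. Test functions are dense in it by (M). A family of uniformly bounded and uniformly Lipschitz functions is relatively compact in it, by the Arzelà–Ascoli theorem.

For a partition with steps $h_i$ and mesh $h$, define
$$S_iw(\varrho)=\inf_{a\in U_1}\sup_{b(\cdot)}\mathbb E\Big[\int_{t_i}^{t_{i+1}}\tilde{\mathrm C}(s,\sigma_s,a,b_s)\,\mathrm ds+\tilde w(\sigma_{t_{i+1}})\Big],\qquad\sigma_{t_i}=\varrho .$$
Put $V_M=\mathrm F$ and $V_i=S_iV_{i+1}$.

*Compactness.* Lemma 2 gives four facts:

- $\|S_iw-S_iw'\|_*\le e^{kh_i}\|w-w'\|_*$.
- If $\tilde{\mathrm C}$ and $\tilde{\mathrm F}$ are $\ell$-Lipschitz in $\sigma$, then every $\tilde V_i$ is $(1+T)\ell$-Lipschitz.
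- Changing the costs by at most $\eta\mathsf E$ changes $V_i$ by at most $\eta(1+T)e^{kT}\mathsf E$.
- $\|S_if-f\|_*\le C_fh_i$ for each time-independent test function $f$.

By (M) and the second and third facts, the $V_i$ of all partitions lie in one compact subset of $\mathcal C$. Cover it by finitely many $\eta$-balls centred at test functions. The first and fourth facts then give
$$\|V_i-V_{i'}\|_*\le(1+e^{kT})\eta+C_\eta|t_i-t_{i'}|.$$
Hence every sequence of partitions with $h\to0$ has a subsequence along which $\max_i\|V_i-V(t_i)\|_*\to0$, for some $V\in C([0,T];\mathcal C)$ with $V(T)=\mathrm F$.

*Viscosity property.* Suppose that all maximizers of $V-f-\delta e^{-kt}\mathsf E$ have $t<T$. Let $(t_i,\varrho_h)$ maximize $V_i-f(t_i)-\delta e^{-kt_i}\mathsf E$, and let $\mu_h$ be the maximum. The energies $\mathsf E(\varrho_h)$ are bounded, so a subsequence converges to a maximizer $(t,\varrho)$ for $V$.

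We have $V_{i+1}\le f(t_{i+1})+\delta e^{-kt_{i+1}}\mathsf E+\mu_h$. Apply $S_i$ at $\varrho_h$ and use Lemma 2(1). The energy terms and $\mu_h$ cancel, leaving
$$f(t_i,\varrho_h)\le S_i[f(t_{i+1})](\varrho_h).$$
Expand the right side by Lemma 2(4). The integrand $\mathsf D^cf+\mathrm C$ is moderate. By (M) and Lemma 2(1),(3), replacing $\sigma_s$ by $\varrho_h$ in it costs $o(h_i)$, uniformly over controls. The right side therefore equals
$$f(t_{i+1},\varrho_h)+h_i\mathcal H^+[f](t,\varrho)+o(h_i).$$
So $\partial_tf+\mathcal H^+[f]\ge0$ at $(t,\varrho)$, and $V$ is a subsolution by Lemma 3.

The same argument with minima shows that $V$ is a supersolution. Theorem 1 gives uniqueness, and hence convergence along all partitions as $h\to0$. This proves 1.

*Feedbacks.* For each $a$, the supremum in the definition of $S_iV_{i+1}$ belongs to $\mathcal C$. The sets where it is less than $V_i+h_i^2$ form an open cover of each compact set $\mathcal S_R$. We can therefore choose a countably valued Borel map $a_i(\varrho)$ that attains the infimum within $h_i^2$.

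Use these maps against any control of player 2, and condition on the record up to $t_i$. By linearity and independence of increments, the continuation is a filter started from $\sigma_{t_i}$. Backward induction gives $\mathcal J\le V_i+Th$. This proves 2, and 3 follows. ∎

**Remark 1 (Verification).** Theorems 1 and 2 give a verification theorem that needs no smoothness. Every subsolution with $u(T)\le\mathrm F$ bounds the value from below, and every supersolution with $v(T)\ge\mathrm F$ bounds it from above.

## VI. Bounded Couplings

In this section no basis or energy is given. We assume instead:

**(B)** The Hamiltonian is $H_0+\widehat H^c$, where $H_0$ is any self-adjoint operator. The operators $\widehat H^c=\widehat H^{c\dagger}$ and $L_j^c$ are bounded and norm continuous in $c$. The costs are bounded and continuous, with $\varrho$ ranging over $\mathcal S(\mathbb H)$.

A *regular function* is a smooth function of $(t,\operatorname{tr}B_1\varrho,\dots,\operatorname{tr}B_r\varrho)$, where each $B_i$ is bounded and self-adjoint and the form $\mathrm i[H_0,B_i]$ is bounded. For such a function $\varphi$, the expression $\mathsf D^c\varphi$ is defined and continuous at all states, through $\langle\mathcal L\varrho,B\rangle=\operatorname{tr}(\varrho\,\mathcal L^*B)$.

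**Definition 2.** An *ordinary subsolution* is a bounded upper semicontinuous function $u$ on $[0,T]\times\mathcal S(\mathbb H)$ with the following property. For each regular $\varphi$, we have $\partial_t\varphi+\mathcal H[\varphi]\ge0$ at every global maximizer of $u-\varphi$ with $t<T$. Ordinary supersolutions and solutions are defined accordingly.

By the Weyl–von Neumann theorem, every self-adjoint operator on $\mathbb H$ is a diagonal operator plus a compact one. We take a basis $(e_i)$ of this kind for $H_0$ and absorb the compact part into $\widehat H^c$. The next construction is modelled on quasicentral approximate units [21].

**Lemma 6.** Under (B), each compact set $\mathcal Q\subset\mathcal S(\mathbb H)$ lies in $\mathcal S_3$ for some energy $X$ that has integer eigenvalues and satisfies (A1)–(A2). Moreover, $k$ can be chosen so that $\|\mathcal L^{c*}g(X)\|\le k\operatorname{Lip}(g)$ in operator norm, for all bounded $g:\mathbb N\to\mathbb R$.

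*Proof.* Let $O$ range over $\widehat H^c$, $L_j^c$ and $L_j^{c\dagger}$. Choose $n_0<n_1<\cdots$ such that
$$\sup_{\varrho\in\mathcal Q}\operatorname{tr}((1-\Pi_{n_i})\varrho)\le2^{-i},\qquad\|(1-\Pi_{n_{i+1}})O\Pi_{n_i}\|\le2^{-i}.$$
Put $P_0=\Pi_{n_0}$, $P_i=\Pi_{n_i}-\Pi_{n_{i-1}}$ and $X=\sum_i(i+1)P_i$. Then $\mathsf E\le3$ on $\mathcal Q$, and (A1) holds. We have
$$[g(X),O]=\sum_{i,i'}\big(g(i+1)-g(i'+1)\big)P_iOP_{i'}.$$
The terms with $|i-i'|=1$ have total norm at most $2\|O\|\operatorname{Lip}(g)$. For $|i-i'|\ge2$, we have $\|P_iOP_{i'}\|\le2^{2-\max(i,i')}$. Hence $\|[g(X),O]\|\le C\operatorname{Lip}(g)$.

The stated bound follows from
$$\mathcal L^*g(X)=\mathrm i[\widehat H,g(X)]+\tfrac12\sum_j\big(L_j^\dagger[g(X),L_j]+[L_j^\dagger,g(X)]L_j\big).$$
Taking $g=\min(\cdot,R)$ and letting $R\to\infty$ gives (A2). ∎

**Lemma 7.** Let $X$ be as in Lemma 6, let $w$ be bounded and upper semicontinuous on $[0,T]\times\mathcal S(\mathbb H)$, and let $0<\eta\le1$. There is $g:\mathbb N\to[0,\eta]$ with $\operatorname{Lip}(g)\le\eta$ such that $w-\operatorname{tr}(g(X)\varrho)$ attains its maximum.

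*Proof.* Let $\eta_i=\eta4^{-i^2}$, $\tau_p(\varrho)=\operatorname{tr}(1_{X>p}\varrho)$ and $w_0=w$. Given $w_{i-1}$, choose a point where it is within $\eta_{i+1}$ of its supremum. Choose $p_i$ with $\tau_{p_i}\le\eta_{i+1}$ at that point, and put $w_i=w_{i-1}-\eta_i\tau_{p_i}$.

The limit $w_\infty$ has the required form, and for every $i$,
$$\sup w_\infty\ge\sup w_{i-1}-4\eta_{i+1},\qquad w_\infty\le\sup w_{i-1}-\eta_i\tau_{p_i}.$$
Along any maximizing sequence of $w_\infty$, we thus have $\limsup\tau_{p_i}\le4\eta_{i+1}/\eta_i$. This bound tends to zero as $i\to\infty$. By (1) the sequence is relatively compact, and any limit point is a maximizer. ∎

**Theorem 3.** Assume (B). If $u$ is an ordinary subsolution, $v$ is an ordinary supersolution and $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ on $[0,T]\times\mathcal S(\mathbb H)$.

Each of the two equations (5) has exactly one ordinary solution with terminal value $\mathrm F$. Under Isaacs' condition, and in particular for optimal control, this solution is the value at every state.

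*Proof.* *Comparison.* By Lemma 6, every state has finite energy for some $X$. By Theorem 1 and symmetry, it suffices to show that $u$ satisfies Definition 1 for such an $X$.

Suppose that all maximizers of $w=u-f-\delta e^{-kt}\mathsf E$ have $t<T$. Put $X_R=\min(X,R)$ and
$$w_R=u-f-\delta e^{-kt}\operatorname{tr}(X_R\varrho)\ge w .$$
Lemma 7 with $\eta=1/R$ gives $g_R$ and a maximizer $(t_R,\varrho_R)$ of $w_R-\operatorname{tr}(g_R(X)\varrho)$. Then $w_R(t_R,\varrho_R)\ge\max w-1/R$, so $\operatorname{tr}(X_R\varrho_R)$ is bounded.

By (1), a subsequence converges to some $(t,\varrho)$. Each $w_{R'}$ is upper semicontinuous, and $w_{R'}\ge w_R$ for $R\ge R'$. Hence $w_{R'}(t,\varrho)\ge\max w$ for all $R'$. So $(t,\varrho)$ has finite energy and maximizes $w$, and $t_R<T$ eventually.

Apply Definition 2 at $(t_R,\varrho_R)$. The two added terms are linear in $\varrho$, so they enter only through $\partial_t$ and $\mathcal L^*$. By Lemma 6 they contribute at most
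$$k\delta e^{-kt_R}\big(1-\operatorname{tr}(X_R\varrho_R)\big)+k/R\le k/R .$$
In the limit, $\partial_tf+\mathcal H[f]\ge0$ at $(t,\varrho)$. Lemma 3 concludes.

*Existence.* Under (B), equation (4) has a unique mild solution from every state. So the functions $V_i$ of Section V do not depend on $X$. By Lemma 6 and Theorem 2, they converge uniformly on compact sets. Their limit $\mathsf V$ is bounded and continuous. It satisfies Definition 1 for every $X$ given by Lemma 6, and it is the value under Isaacs' condition.

Let $\mathsf V-\varphi$ have a global maximum at $(t_0,\varrho_0)$, with $\varphi$ regular and $t_0<T$. Choose $X$ with $\mathsf E(\varrho_0)\le3$, and put $\varphi'=\varphi+\eta q_n$, with $q_n$ as in (6).

Replacing each $B_i$ by $\Pi_pB_i\Pi_p$ turns $\varphi'$ into uniformly bounded test functions $f_p$. Since $\Pi_p$ commutes with $H_{\rm d}$, the functions $f_p$, $\partial_tf_p$ and $\mathsf D^cf_p$ converge uniformly on compact sets to $\varphi'$, $\partial_t\varphi'$ and $\mathsf D^c\varphi'$.

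The maximizers of $\mathsf V-f_p-\delta e^{-kt}\mathsf E$ have bounded energy, so they accumulate at a maximizer of $\mathsf V-\varphi'-\delta e^{-kt}\mathsf E$. At that point $\eta q_n\le3\delta$. For small $\delta$ it therefore has $t<T$, and $\partial_t\varphi'+\mathcal H[\varphi']\ge0$ there.

Now let $n\to\infty$. For each $n$, take $\eta$ so small that $\eta(|\partial_tq_n|+|\mathsf D^cq_n|)\le1/n$, and then take $\delta$ small enough. By (1), the resulting points converge to $(t_0,\varrho_0)$. Hence $\partial_t\varphi+\mathcal H[\varphi]\ge0$ at $(t_0,\varrho_0)$. The supersolution property is symmetric. ∎

## VII. Examples and N-Body Games

### A. Unbounded models

**Bosonic modes.** Consider finitely many modes, possibly coupled to finite-level systems. Let $\mathsf N$ be the total number operator and $X=(1+\mathsf N)^p$, with $p>1$. Let $H_{\rm d}$ be any real function of the occupation numbers. Let $\widehat H^c$ have degree at most two and $L_j^c$ degree at most one in the creation and annihilation operators, with matrix coefficients continuous in $c$.

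Then (A1) holds because $p>1$. Condition (A2) holds because $\mathcal L^*X$ is banded with respect to $\mathsf N$, with blocks of norm $O((1+n)^p)$ at level $n$.

This class contains position monitoring with force feedback, Kerr and Rabi models, adaptive homodyne detection, photon counting and thermal losses. The expectation of any polynomial observable is a moderate cost when $p$ is large enough.

**Interacting particles.** On $L^2(\mathbb R^d)$, let $H_{\rm d}=-\Delta+W$, where $0\le W\in L^1_{\rm loc}$ and $W(q)/|q|^2\to\infty$. This includes $N$ particles in $\mathbb R^3$ with Coulomb repulsion in an anharmonic trap. Take $L_j=q_j$, $\widehat H^c=c\cdot q$ and $X=1+H_{\rm d}$.

Rellich's theorem gives (A1). Condition (A2) follows from the localization identity and the bound
$$\|q_j\psi\|_X^2-\operatorname{Re}\langle q_jX\psi,q_j\psi\rangle=\|\psi\|^2,\qquad|\operatorname{Im}\langle X\psi,q_j\psi\rangle|\le\|\partial_j\psi\|\|\psi\|.$$

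### B. N-player framework

Let $U=U_1\times\dots\times U_N$. We say that the controls are *separated* if $\widehat H^c$ is a sum of terms each depending on at most one $c_l$, and each $L_j^c$ depends on at most one $c_l$. Player $l$ minimizes a cost $\mathcal J_l$ with moderate data $\mathrm C_l(t,\varrho,c_l)$ and $\mathrm F_l(\varrho)$.

By Lemma 6, this covers the $N$-body dynamics of [1] with controls in compact intervals. The information structure differs from the local feedback of [1]: here the players see all records and all past actions.

**Theorem 4.** Assume (A1)–(A2), separated controls and moderate costs, with public records and actions. For each initial state in $\mathcal S_X$ and each $\varepsilon>0$, there is a profile of piecewise constant strategies from which no player can gain more than $\varepsilon$ by switching to any other control.

*Proof.* We use the threat construction of [22]. Consider the zero-sum game in which player $l$ minimizes $\mathcal J_l$ and the others maximize it. Separation implies Isaacs' condition, so this game has a moderate value $\mathsf V_l$.

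Fix $\eta>0$ and a partition of mesh $h$ on which Theorem 2(2) holds with error $\eta\mathsf E$ for all $l$. Each player uses the minimizing feedback of their own game. If player $l$ departs from it, the others switch at the next partition time $\tau$ to the maximizing feedback of game $l$. Put $\tau=T$ if there is no departure.

Let primes refer to a deviation by player $l$. Conditioning at $\tau$ gives
$$\mathcal J_l\le\mathbb E\Big[\int_0^\tau\tilde{\mathrm C}_l(s,\sigma_s,c_{l,s})\,\mathrm ds+\tilde{\mathsf V}_l(\tau,\sigma_\tau)+\eta\mathsf E(\sigma_\tau)\Big].$$
The reverse inequality holds for $\mathcal J_l'$, with primes and with $-\eta$ in place of $\eta$. The energy terms are $O(\eta)$, because $e^{-kt}\mathsf E(\sigma_t)$ is a supermartingale.

Before $\tau$, the controls $c$ and $c'$ differ on a set of times of measure at most $h$. As in Lemma 2, the drift of $\langle\psi,\psi'\rangle$ is
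$$\langle G_0^c\psi,\psi'\rangle+\langle\psi,G_0^{c'}\psi'\rangle+\sum_j\langle L_j^c\psi,L_j^{c'}\psi'\rangle .$$
It vanishes when $c=c'$. By (A1), for any $\gamma>0$ its modulus is at most
$$\gamma(\|\psi\|_X^2+\|\psi'\|_X^2)+C_\gamma(\|\psi\|^2+\|\psi'\|^2).$$
Since $\|\psi\|^2$ is a martingale of mean one, $\mathbb E\int_0^\tau1_{c\ne c'}\|\psi\|^2\mathrm ds\le h$, and likewise for $\psi'$. Hence
$$\sup_t\mathbb E\|\psi_{t\wedge\tau}-\psi'_{t\wedge\tau}\|^2\le C\gamma+C_\gamma h .$$
It follows that $\sup_t\mathbb E\|\sigma_{t\wedge\tau}-\sigma'_{t\wedge\tau}\|_1\to0$ as $h\to0$, uniformly over deviations.

Applying (M) to $\mathrm C_l$ and $\mathsf V_l$ now gives $\mathcal J_l-\mathcal J_l'\le C\eta+o(1)$ as $h\to0$. Choose $\eta$ small, and then $h$. ∎

## VIII. Conclusions

Under (A1)–(A2), or under (B), the quantum Bellman and Isaacs equations have unique viscosity solutions in infinite dimension. No nondegeneracy of the measurement is needed, because the monotonicity of fidelity takes the place of Lipschitz continuity of the coefficients. Noncompact control sets, and the Bellman equation on probability measures over states that arises in mean-field control, are not covered here and are natural next problems.
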